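# LIMITS OF ROUNDING FROM DUAL PRICES FOR THE UNCAPACITATED FACILITY LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chudak & Shmoys round the linear program for metric uncapacitated facility location within a factor of $1+2/e$, and within $1+\rho\ln(2/\rho)$ when facilities account for a share $\rho\le 2/e$ of its value. Their analysis rests on the dual price of each client. We show that both bounds are exactly optimal for algorithms that choose the open facilities from the primal solution, the prices and $\rho$, without seeing the distances or the (arbitrary) demands. The lower bounds hold regardless of running time. The matching upper bounds need a new algorithm, because the randomized algorithm of Chudak & Shmoys also reads the fractional service cost of each client. With that additional information, we prove that no algorithm achieves a factor of $1.556$. In contrast, the primal solution together with either the demands or the distances suffices to attain the integrality gap $1.463\ldots$.

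**Key words.** Facility location, randomized rounding, oblivious rounding, lower bounds

## 1. Introduction.

An instance of the *metric uncapacitated facility location problem* consists of facilities $\mathcal F$ with fixed costs $f_i\ge0$, clients $\mathcal D$ with demands $d_j>0$, and a nonnegative symmetric distance $c$ on $\mathcal F\cup\mathcal D$ that obeys the triangle inequality. Opening a set $S\subseteq\mathcal F$ costs $\sum_{i\in S}f_i+\sum_j d_j\,c(j,S)$, where $c(j,S)=\min_{i\in S}c_{ij}$. We write $\mathsf{OPT}$ for the least possible cost.

Shmoys, Tardos & Aardal [STA97] gave the first constant-factor approximation algorithm, and Chudak & Shmoys [CS03] lowered the factor to $1+2/e\approx1.736$. Further progress came from Sviridenko [Svi02], Byrka & Aardal [BA10] and Li [Li13], among others. Guha & Khuller [GK99] showed that the integrality gap of the standard relaxation is at least $\alpha_*\approx1.463$, the root of $\alpha=1+2e^{-\alpha}$, and proved a corresponding hardness result. Recently, a $k$-median algorithm of OpenAI [Ope26], built on the iterative rounding of Byrka et al. [BGH+26], gave the factor $\alpha_*+\epsilon$. Hajiaghayi, Mahdian & Mirrokni [HMM26] then removed the $\epsilon$.

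The approximability of the problem is therefore settled. However, the randomized algorithm of [CS03] has a property that this comparison hides: it reads almost none of the input. Besides the fractional solution, it uses two numbers per client, and it never looks at a demand, a fixed cost or an individual distance. We ask how far its guarantee can be improved with information of this kind.

The relaxation and its dual are

$$(\mathsf P)\qquad \min\ \sum_i f_iy_i+\sum_{i,j}d_jc_{ij}x_{ij}\quad\text{subject to}\quad \sum_i x_{ij}=1,\quad 0\le x_{ij}\le y_i,$$

$$(\mathsf D)\qquad \max\ \sum_j d_jv_j\quad\text{subject to}\quad \sum_j d_jw_{ij}\le f_i,\quad v_j-w_{ij}\le c_{ij},\quad w_{ij}\ge0 .$$

Let $(x^*,y^*)$ and $(v^*,w^*)$ be optimal, with value $\mathsf{LP}^*>0$; we may assume that $y^*_i\le1$. We call $v^*_j$ the *price* of client $j$; it is a price per unit of demand. The *neighborhood* of $j$ is $\mathsf N(j)=\{i:x^*_{ij}>0\}$, and its *fractional service cost* is $\overline C_j=\sum_ic_{ij}x^*_{ij}$. The *facility share* is $\rho=\sum_if_iy_i^*/\mathsf{LP}^*$. By complementary slackness, $c_{ij}\le v_j^*$ for each $i\in\mathsf N(j)$.

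A *rounding scheme* receives a specified part of these data and returns a random set $S$. Each client is then served by its nearest open facility. The *ratio* of the scheme is the supremum of its expected cost divided by $\mathsf{LP}^*$, over all instances and all optimal solutions that may be supplied. We place no limit on its running time. Our main result is the following.

THEOREM 1.1.

(i) *Let $0<\rho<1$. Every scheme that receives only $x^*,y^*,v^*$ and $\rho$ has ratio at least $1+\rho\ln(2/\rho)$ on instances with facility share $\rho$. This remains true if it also receives the fixed costs and all differences $c_{ij}-c_{i'j}$ with $i,i'\in\mathsf N(j)$.*

(ii) *There is a scheme that receives only $x^*,y^*,v^*$ and has ratio at most $1+2/e$. If it also receives $\rho$, and $0<\rho\le2/e$, its ratio can be made at most $1+\rho\ln(2/\rho)$.*

Taking $\rho=2/e$ shows that the best ratio obtainable from the primal solution and the prices is exactly $1+2/e$. The curve $1+\rho\ln(2/\rho)$ is the guarantee derived in Section 5 of [CS03] for the unfiltered solution.

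Part (ii) does not follow from [CS03]. From prices alone, that paper obtains $1+3/e$ (its Theorem 3.8). It reaches $1+2/e$ by ordering the clients according to $v_j^*+\overline C_j$. Thus the values $\overline C_j$ turn out to be unnecessary for this guarantee. Our second theorem limits what else they can achieve.

THEOREM 1.2. *Let $0<\rho<2/3$. Suppose that a scheme receives only $x^*,y^*,v^*,\rho$ and, for each client, $\overline C_j$ and the sorted list of distances to its neighbors, without the names of the facilities. Then its ratio on instances with facility share $\rho$ is at least $1+\rho\ln((2-\rho)/\rho)$. In particular, its overall ratio exceeds $1.556$.*

This class contains the randomized algorithm of [CS03], with any clustering rule and any scaling of the probabilities computed from these data. It does not contain the filtered or derandomized versions, which read individual distances. Both lower bounds hold even when the cost is compared with $\mathsf{OPT}$. To our knowledge, no lower bound above $\alpha_*$ was known for either class. Table 1.1 adds two complementary results from Section 5.

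| Given, in addition to $x^*,y^*$ | Best ratio |
|---|---|
| nothing | $\Theta(\log\lvert\mathcal D\rvert)$ |
| prices | exactly $1+2/e$ |
| prices, service costs and sorted distance lists | between $1.556$ and $1+2/e$ |
| demands, or distances from clients to their neighbors | exactly $\alpha_*$ |

TABLE 1.1. *The best ratio for each kind of information.*

The last row shows that our lower bounds need the demands to be hidden. With unit demands they apply to schemes, such as the randomized algorithm of [CS03], that are unaffected by duplicating a client.

The lower bounds use set systems like those of [GK99], but for a different purpose. Our instances have almost no integrality gap. A few clients carry nearly all the demand, and they are concealed among many others that look the same. The distances are arranged so that the backup route in the analysis of [CS03] is the shortest one available.

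Rounding without access to the objective was studied in general by Feige, Feldman & Talgam-Cohen [FFT16]. An, Norouzi-Fard & Svensson [ANS17] gave a constant-factor rounding for unit demands that ignores the distances, and Harris et al. [HLP+19] studied guarantees for individual clients in clustering.

Our algorithm adapts the rounding of [BGH+26, Ope26], as presented in [HMM26]. The rule for reducing fractional values and the form of the potential function come from there. That rounding needs the metric. We run it on upper bounds derived from the prices, and change the potential so that the unknown distances cancel. What remains is essentially the equal-distance case of the comparison inequality of [Ope26], for which we give a short direct proof.

## 2. A Simple Lower Bound.

In this section we prove Theorem 1.1(i). We begin with a construction that is used again in Section 4.

DEFINITION 2.1. *Let $\mathcal H$ be a family of $k$-element subsets of $\mathcal F$. Suppose that we are given demands $d_J>0$ and lengths $\ell_{iJ}\in[0,1]$, for $i\in J\in\mathcal H$. The associated instance has one client for each $J\in\mathcal H$, and fixed costs*
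$$f_i=\sum_{J\ni i}d_J(1-\ell_{iJ}).$$
*Its distance is the shortest-path distance in the incidence graph with edge lengths $\ell$, truncated at $3$.*

LEMMA 2.2. *Suppose that $c_{iJ}=\ell_{iJ}$ for $i\in J$, and $c_{iJ}\ge1$ for $i\notin J$. Then $\mathsf{LP}^*=\sum_Jd_J$. Optimal solutions are given by $y_i^*=1/k$, $x^*_{iJ}=1/k$ for $i\in J$, and $v_J^*=1$.*

*Proof.* Set $w^*_{iJ}=1-\ell_{iJ}$ for $i\in J$, and $w^*_{iJ}=0$ otherwise. Both solutions are feasible. The primal value is
$$\sum_Jd_J\sum_{i\in J}\frac{(1-\ell_{iJ})+\ell_{iJ}}k=\sum_Jd_J,$$
which equals the dual value. ∎

We shall also use the following fact. It holds because the functions are monotone and converge pointwise to a continuous function that vanishes at infinity. Here $z_+=\max\{z,0\}$.

FACT 1. *As $k\to\infty$, both $(1-\gamma/k)_+^k$ and $(1-\gamma/(k-1))_+^k$ converge to $e^{-\gamma}$, uniformly for $\gamma\ge0$.*

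*Proof of Theorem 1.1(i).* Let $k$ be large enough that $f=\rho(k+1)/k<1$, and put $a=1-f$. Take $k^2$ facilities, and let $\mathcal H$ consist of all their $k$-element subsets.

Choose a uniformly random partition of $\mathcal F$ into $k$ blocks of size $k$. The clients corresponding to the blocks are *heavy*: each has demand $1$ and edges of length $a$. All other clients are *light*: they share a total demand of $1$ equally, and their edges have length $1$.

All edges at a given client have the same length, so every edge is a shortest path. A light client is at distance at least $1$ from every facility. A path from a heavy client to a facility outside its block must pass through a light client, and so has length at least $a+2$. Hence Lemma 2.2 applies.

Every fixed cost equals $f$, we have $\mathsf{LP}^*=k+1$, and the facility share is $fk/(k+1)=\rho$. Opening one facility per block shows that $\mathsf{OPT}\le k(f+a)+3=k+3$.

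None of the data given to the scheme depend on the partition; in particular, all the differences of distances are $0$. Its output $S$ is therefore independent of the partition. Condition on $S$, and write $|S|=\gamma k$. Each block is a uniformly random $k$-element set, so it misses $S$ with probability
$$\prod_{t=0}^{k-1}\Big(1-\frac{\gamma k}{k^2-t}\Big)_+\ \ge\ \Big(1-\frac{\gamma}{k-1}\Big)_+^k\ \ge\ e^{-\gamma}-o(1).$$
A heavy client always pays at least $a$, and pays at least $a+2$ if its block misses $S$. The expected cost is thus at least
$$k\big(\gamma f+1-f+2e^{-\gamma}-o(1)\big)\ \ge\ k\big(1+f\ln(2/f)-o(1)\big),$$
where we have minimized over $\gamma$. Some fixed partition gives at least this expected cost. Dividing by $k+3$ and letting $k\to\infty$ proves the claim. ∎

Notice that $\gamma f+1-f+2e^{-\gamma}$ is expression (5.2) of [CS03], with $f$ in place of $\rho$. The distance $a+2$ is the bound $\overline C_j+2v_j^*$ in Lemma 3.11 of that paper.

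## 3. A Matching Randomized Algorithm.

We now prove Theorem 1.1(ii). Suppose that the clients are clustered in order of price. A client with no open neighbor then reaches an open facility through a neighbor that it shares with its cluster center. This neighbor may be its farthest one, which is why the resulting bound is $1+3/e$. We shall arrange, in effect, that the first leg of a client's route has the same distribution as its fractional assignment.

THEOREM 3.1. *Let $(x,y)$ be feasible for $\mathsf P$, with $y\le1$, and define $\mathsf N(j)$ and $\overline C_j$ from $x$. Suppose that any two facilities in $\mathsf N(j)$ are within distance $\Delta_j$, for each $j$. From $x,y$ and $\Delta$ alone, one can sample a set $S$ such that*
$$\mathsf{Prob}\{i\in S\}=y_i\quad(i\in\mathcal F),\qquad \mathsf E[c(j,S)]\le\overline C_j+\Delta_j/e\quad(j\in\mathcal D).$$

Put $L_{ii}=0$. For $h\ne i$, put $L_{hi}=\min\{\Delta_j:h,i\in\mathsf N(j)\}$, or $L_{hi}=\infty$ if there is no such client. Then $c_{hi}\le L_{hi}$.

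The algorithm maintains a vector $z\in[0,1]^{\mathcal F}$, and we call $i$ *alive* if $z_i>0$. When facility $h$ opens, it removes a fraction $q_{hi}$ of $z_i$. The next lemma supplies these fractions. In it, $h$ ranges over the alive facilities.

LEMMA 3.2. *Let $0<\beta\le1/2$, and let $i$ be alive. There are $q_{hi}\in[0,1]$ and $\kappa_i\ge0$ with*
$$q_{ii}=1,\qquad \kappa_i+\sum_hz_hq_{hi}=1,\tag{3.1}$$
*for which one of the following holds.*

(a) *$q_{hi}=1$ whenever $L_{hi}<\infty$.*

(b) *$\kappa_i=0$, and there is a finite $r_i\ge0$ such that $L_{hi}\le r_i(1-\beta q_{hi})$ whenever $q_{hi}>0$, and $L_{hi}\ge r_i(1-\beta q_{hi})$ whenever $q_{hi}<1$.*

*Proof.* Let $Z$ be the total $z$-value of the facilities with $L_{hi}<\infty$, and let $Z_0$ be that of the facilities with $L_{hi}=0$.

If $Z<1$, set $q_{hi}=1$ when $L_{hi}<\infty$ and $q_{hi}=0$ otherwise, and put $\kappa_i=1-Z$. This gives (a).

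If $Z_0\ge1$, put $r_i=0$ and $q_{ii}=1$. Give the other facilities with $L_{hi}=0$ a common coefficient that makes the sum in (3.1) equal to $1$, and give all the rest coefficient $0$. This gives (b).

In the remaining case, set
$$q_{hi}=\min\{1,\ (1-L_{hi}/r)_+/\beta\}.$$
The sum $\sum_hz_hq_{hi}$ is continuous in $r$, equals $Z_0<1$ for small $r$, and equals $Z\ge1$ for large $r$. Let $r_i$ be the least $r$ for which it equals $1$. Both inequalities in (b) follow from the formula. ∎

The parameter $\beta$ changes with time. For $0<\tau\le1$, define
$$\beta(\tau)=\frac{1-(1+\tau)e^{-\tau}}{\tau^2}=\int_0^1\xi e^{-\tau\xi}\,d\xi,\qquad \mu(\tau)=1-e^{-\tau}-2\tau\beta(\tau).$$
Then $0<\beta\le1/2$, and differentiation gives
$$\tau\beta'=e^{-\tau}-2\beta,\qquad \mu'=-\tau\beta'.\tag{3.2}$$
Also $\mu(1)+\beta(1)=1/e$. The algorithm is the continuous-time process in Table 3.1.

| | |
|---|---|
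| 1. | Start at time $t=0$ with $z=y$ and $S=\varnothing$. |
| 2. | At time $t$, take $q$ and $\kappa$ from Lemma 3.2, with $\beta=\beta(e^{-t})$. |
| 3. | Each alive $h$ *opens* at rate $z_h$: add $h$ to $S$, and multiply each alive $z_i$ by $1-q_{hi}$. |
| 4. | Each alive $i$ is *discarded* at rate $\kappa_i$: set $z_i=0$. |
| 5. | Stop when no facility is alive. |

TABLE 3.1. *Rounding from diameters.*

Each event sets at least one positive coordinate of $z$ to $0$, so there are at most $|\mathcal F|$ events. Until the process stops, the total rate lies between $1$ and $2|\mathcal F|$. The process therefore stops with probability $1$.

It can be simulated by proposing event times at rate $2|\mathcal F|$ and accepting each with the appropriate probability. This takes $O(|\mathcal F|^2)$ proposals in expectation. The equation for $r_i$ is piecewise linear in $1/r_i$, so the expected number of operations on real numbers (arithmetic, exponentials and sampling) is polynomial.

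LEMMA 3.3. *Each facility $i$ is opened with probability $y_i$.*

*Proof.* While $i$ is alive, it opens at rate $z_i$. By (3.1), the expected rate of decrease of $z_i$ is also $z_i$. Hence the sum of $z_i$ and the indicator of $i\in S$ is a bounded martingale. It starts at $y_i$, and $z_i$ ends at $0$. ∎

LEMMA 3.4. *For each client $j$, $\mathsf E[c(j,S)]\le\overline C_j+\Delta_j/e$.*

Theorem 3.1 is the combination of these two lemmas. To prove Lemma 3.4 we need the following inequality, which is established in Section 6.

LEMMA 3.5. *Let $0<\tau\le1$, $\beta=\beta(\tau)$ and $\mu=\mu(\tau)$. For all $m,p,s\in[0,1]$,*
$$mp\left[\mu+(2-s)\beta m-\frac{(1-\beta)(1-\beta s)}{1-\beta p}\right]\le\beta(m-\tau)^2 .$$

*Proof of Lemma 3.4.* Write $c_i=c_{ij}$ and $\Delta=\Delta_j$. For the analysis only, we maintain a vector $u\le z$, initially $u_i=x_{ij}$. When $h$ opens, the client *claims* it with probability $u_h/z_h$, and $u$ then becomes $0$. At every other event, each $u_i$ is multiplied by the same factor as $z_i$.

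Fix a constant $B$, and let $b=\min\{B,c(j,S)\}$ for the current set $S$; initially $b=B$. Put $m=\sum_iu_i\le1$ and $V=\sum_iu_ic_i$. With $\tau=e^{-t}$, define
$$\phi=V+(1-m)\,b+\Delta\big(\mu(\tau)\,m+\beta(\tau)\,m^2\big).$$
Initially $\phi=\overline C_j+\Delta/e$, and at the end $\phi=b$.

We show that the expected rate of change of $\phi$ is never positive. Since $\phi$ and all the rates are bounded, this gives $\mathsf E[\min\{B,c(j,S)\}]\le\overline C_j+\Delta/e$. The lemma then follows by letting $B\to\infty$.

If $m=0$, then $\phi=b$, which cannot increase. Suppose that $m>0$. There are three contributions to the rate of change.

*The passage of time.* By (3.2), this contributes
$$-\Delta\,\tau\beta'\,m(m-\tau).\tag{3.3}$$

*Claims.* Facility $h$ is claimed at rate $u_h$, after which $\phi\le c_h$. The contribution is at most
$$V-m\phi=(1-m)V-m(1-m)b-\Delta m^2(\mu+\beta m).\tag{3.4}$$

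*Other events.* These are the unclaimed openings, with rates $z_h-u_h$, and the discards. For such an event $E$, let $\omega_E$ be its rate, $q_{Ei}$ the fraction of $z_i$ that it removes, and $b_E\le b$ the new value of $b$.

The event lowers $m$ by $\delta=\sum_iu_iq_{Ei}$. The term $(1-m)b$ therefore grows by at most $\delta b_E$. By the Cauchy–Schwarz inequality, $\delta^2\le m\sum_iu_iq_{Ei}^2$. Hence $\phi$ changes by at most
$$\sum_iu_iq_{Ei}\big[b_E-c_i-\Delta(\mu+2\beta m)+\Delta\beta m\,q_{Ei}\big].\tag{3.5}$$

Fix $i$ with $u_i>0$, and put $p_i=\frac1m\sum_hu_hq_{hi}\in[0,1]$. By (3.1), there is an $s_i\in[0,1]$ such that
$$\sum_E\omega_Eq_{Ei}=1-mp_i,\qquad \sum_E\omega_Eq_{Ei}^2=s_i(1-mp_i).\tag{3.6}$$
We assert that
$$\sum_E\omega_Eq_{Ei}b_E\le(1-m)b+m(1-p_i)\left(c_i+\Delta\,\frac{1-\beta s_i}{1-\beta p_i}\right).\tag{3.7}$$
If $p_i=1$, this follows from $b_E\le b$.

If $p_i<1$, some $h$ with $u_h>0$ has $q_{hi}\le p_i<1$. Both $h$ and $i$ lie in $\mathsf N(j)$, so $L_{hi}\le\Delta$. Thus case (b) of Lemma 3.2 holds for $i$, and $r_i\le\Delta/(1-\beta p_i)$. Every event of positive rate with $q_{Ei}>0$ is then an opening, and the triangle inequality gives $b_E\le c_i+r_i(1-\beta q_{Ei})$.

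Consequently the average of $b_E$, with weights $\omega_Eq_{Ei}$, is at most $c_i+r_i(1-\beta s_i)$. It is also at most $b$. The total weight is $(1-m)+m(1-p_i)$. Using the bound $b$ on the first part and the other bound on the second proves (3.7).

Now multiply (3.5) by $\omega_E$, sum over $E$, and apply (3.6) and (3.7). The other events contribute at most
$$m(1-m)b-(1-m)V+\Delta\sum_iu_i\left[\frac{m(1-p_i)(1-\beta s_i)}{1-\beta p_i}-(1-mp_i)(\mu+2\beta m-\beta ms_i)\right].\tag{3.8}$$

When we add (3.3), (3.4) and (3.8), the terms in $b$ and $V$ cancel, and with them all the unknown distances. Using
$$\frac{1-p_i}{1-\beta p_i}=1-\frac{p_i(1-\beta)}{1-\beta p_i},$$
we can write the sum as $\Delta\sum_iu_i(K+R_i)$. Here $R_i$ is the left-hand side of Lemma 3.5 at $(m,p_i,s_i)$, and
$$K=-\tau\beta'(m-\tau)-m(\mu+\beta m)-(\mu+2\beta m)+m .$$
By (3.2) and the definitions of $\beta$ and $\mu$, we have $1-\tau\beta'-\mu-2\beta=2\beta\tau$ and $\tau^2\beta'-\mu=-\beta\tau^2$. Hence $K=-\beta(m-\tau)^2$, and Lemma 3.5 gives $K+R_i\le0$. ∎

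As in [CS03], we can trade facility cost for service cost by opening more facilities.

COROLLARY 3.6. *For each $\gamma\ge1$, from $x^*,y^*,v^*$ alone one can sample a set $S$ with*
$$\mathsf{Prob}\{i\in S\}\le\gamma y_i^*,\qquad \mathsf E[c(j,S)]\le\overline C_j+2e^{-\gamma}v_j^* .$$

*Proof.* Apply Theorem 3.1 with $\Delta_j=2v_j^*$. Independently, place at each facility $i$ a Poisson number of marks with mean $(\gamma-1)y_i^*$, and open every marked facility as well. This gives the first bound.

Fix $j$, and retain each mark at $i\in\mathsf N(j)$ with probability $x^*_{ij}/y^*_i$. The number of retained marks is Poisson with mean $\gamma-1$. Given that it is positive, a random retained mark lies at $i$ with probability $x^*_{ij}$. Therefore
$$\mathsf E[c(j,S)]\le(1-e^{1-\gamma})\overline C_j+e^{1-\gamma}\big(\overline C_j+2v_j^*/e\big)=\overline C_j+2e^{-\gamma}v_j^*.\qquad∎$$

Since $\sum_jd_jv_j^*=\mathsf{LP}^*$, the expected total cost is at most $(\gamma\rho+1-\rho+2e^{-\gamma})\,\mathsf{LP}^*$. The choices $\gamma=1$ and, for $\rho\le2/e$, $\gamma=\ln(2/\rho)$ complete the proof of Theorem 1.1.

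## 4. A Lower Bound with Service Costs.

In the instance of Section 2, the values $\overline C_j$ identify the heavy clients. To prove Theorem 1.2 we give every client the same list of distances, and conceal only which neighbor is the distant one. This requires neighborhoods with small intersections. The following lemma is proved in Section 6.

LEMMA 4.1. *For each $k\ge2$ and $0<\epsilon<1$, there are a finite set $\mathcal F$ and a nonempty family $\mathcal H$ of $k$-element subsets of $\mathcal F$ with the following properties. Any two members of $\mathcal H$ share at most one element. For each $S\subseteq\mathcal F$, if $\gamma=k|S|/|\mathcal F|$ and $J$ is uniform in $\mathcal H$, then*
$$\mathsf E|S\cap J|\ge\gamma-\epsilon,\qquad\mathsf{Prob}\{S\cap J=\varnothing\}\ge(1-\gamma/k)^k-\epsilon .$$

*Proof of Theorem 1.2.* Let $k$ be large enough that $a=1-\rho k/(k-1)\ge1/3$. Take $\mathcal H$ from Lemma 4.1 with $\epsilon=1/k$. Choose one heavy client $J_\circ\in\mathcal H$ uniformly at random, and give it demand $1$. The other clients share a total demand of $1/k^2$ equally.

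Every client has one *far* neighbor, joined to it by an edge of length $1$. Its other $k-1$ edges have length $a$. The far neighbors are chosen as follows.

- For $J_\circ$, it is a uniformly random element of $J_\circ$.
- For any other client that meets $J_\circ$, it is their common element.
- For the remaining clients, it is arbitrary.

A path from a client to a facility that is not a single edge has length at least $3a\ge1$. Hence Lemma 2.2 applies to the associated instance. Every client has price $1$, the same sorted list of distances, and fractional service cost $(1+(k-1)a)/k=1-\rho$. The facility share is thus $\rho$, and the output $S$ is independent of our random choices.

To bound $\mathsf{OPT}$, open every facility outside $J_\circ$, and one neighbor of $J_\circ$ that is not far. The heavy client accounts for $1-a$ in fixed costs and $a$ in service cost. The other clients account for at most $k+1$ per unit of demand. Hence $\mathsf{OPT}\le1+(k+1)/k^2$.

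Now condition on $S$, and define $\gamma$ as in Lemma 4.1. Each neighbor of $J_\circ$ other than the far one has fixed cost at least $1-a$. The expected facility cost is therefore at least
$$(1-a)(1-1/k)\,\mathsf E|S\cap J_\circ|\ \ge\ \rho(\gamma-1/k).$$
The heavy client always pays at least $a$. A path from it to a facility outside $J_\circ$ has at least three edges, and the second has length $1$. So it pays at least $1+2a$ when $S\cap J_\circ=\varnothing$.

As $k\to\infty$ we have $a\to1-\rho$. By Lemma 4.1 and Fact 1, the expected cost is at least
$$\rho\gamma+(1-\rho)+(2-\rho)e^{-\gamma}-o(1)\ \ge\ 1+\rho\ln\frac{2-\rho}{\rho}-o(1).$$
Some fixed outcome of our random choices gives at least this expected cost. Finally, $\rho=4/9$ yields $1+\frac49\ln\frac72>1.556$. ∎

We have not determined the best ratio for this class. The upper bound $1+2/e$ of Theorem 1.1 applies to it, and the gap between the two bounds remains open.

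## 5. Extensions.

In this section we justify the first and last rows of Table 1.1. Without prices, the metric is of no help to a scheme, and the situation is that of set cover.

THEOREM 5.1. *The best ratio of a scheme that receives only $x^*$ and $y^*$ is $\Theta(\log|\mathcal D|)$.*

*Proof.* For the upper bound, place marks as in Corollary 3.6, with mean $y_i^*\ln|\mathcal D|$ at facility $i$, and open the marked facilities. Let each client $j$ thin the marks as before. If it retains none, which has probability $1/|\mathcal D|$, open one more facility drawn from $x^*_{\cdot j}$. Then $\mathsf E[c(j,S)]\le\overline C_j$, and $i$ is opened with probability at most $(1+\ln|\mathcal D|)y_i^*$.

For the lower bound, take $2k$ facilities of fixed cost $1$, where $k\ge2$, and a client for each $k$-element subset. Two complementary subsets are heavy, with demand $1$ and edges of length $0$. The others have total demand $1/M$ and edges of length $M\ge1$. Use the shortest-path distance. The uniform solution of Lemma 2.2 has cost $3$. It is optimal, as shown by prices $1$ for the heavy clients and $M$ for the others.

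This solution depends neither on $M$ nor on the heavy pair. If the scheme misses some $k$-element set with positive probability, make that set heavy and let $M\to\infty$; the ratio is then unbounded. Otherwise $|S|>k$ with probability $1$, and the ratio is at least $k/3\ge(\log_2|\mathcal D|)/6$. ∎

For the last row we use Theorem 1.1 of [HMM26], which gives $\mathsf{OPT}\le\alpha_*\mathsf{LP}^*$ for every metric instance with rational data and unit demands. By duplicating clients and by rational approximation, the inequality extends to real data and arbitrary demands. The separation argument below is standard; see [CV02, Räc08, FFT16].

THEOREM 5.2. *There is a scheme with ratio $\alpha_*$ that receives only $x^*,y^*$ and the demands. There is also one that receives only $x^*,y^*$ and the distances $c_{ij}$ with $i\in\mathsf N(j)$. Neither ratio can be improved.*

*Proof.* Let $G$ be the graph with edges $ij$ for $i\in\mathsf N(j)$. We treat each connected component that contains a client separately, and so assume that $G$ is connected.

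Suppose first that the demands are known. A *routing* consists of a set $S$ and, for each client, a simple path in $G$ from that client to $S$. It puts load $1$ on each facility in $S$. The load on an edge is the total demand of the clients whose paths use it.

We seek a distribution on routings with expected load at most $\alpha_*y_i^*$ on each facility $i$, and at most $\alpha_*d_jx^*_{ij}$ on each edge $ij$. By the triangle inequality, such a distribution has expected cost at most $\alpha_*\mathsf{LP}^*$, whatever the fixed costs and distances are.

If there is no such distribution, a separating hyperplane gives nonnegative weights $f'_i$ and $\ell_{ij}$ under which every routing has total weighted load greater than
$$\alpha_*\Big(\sum_if'_iy_i^*+\sum_{ij}d_j\ell_{ij}x^*_{ij}\Big).$$
The instance with fixed costs $f'$ and the shortest-path distance of $\ell$ then has integrality gap greater than $\alpha_*$, a contradiction.

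Suppose next that the distances on the edges of $G$ are known. Let $c'\ge c$ be the shortest-path distance that they define. We seek a distribution with $\mathsf{Prob}\{i\in S\}\le\alpha_*y_i^*$ and $\mathsf E[c'(j,S)]\le\alpha_*\overline C_j$. A separating hyperplane would now supply fixed costs and demands, and the same contradiction results.

No smaller ratio is possible, because the integrality gap is $\alpha_*$ [GK99, HMM26]. ∎

We make no claim about the running time of these two schemes.

## 6. Proof of Lemmas 3.5 and 4.1.

We start with two estimates for $\beta=\beta(\tau)$.

CLAIM 1. $e^{-\tau}\ge(2-\tau)\beta$.

CLAIM 2. $\tau e^{-\tau}\le(1-\beta)^2$.

*Proof of Lemma 3.5.* The left-hand side is affine in $s$, so it suffices to consider $s=0$ and $s=1$. Recall that $\mu+2\beta\tau=1-e^{-\tau}$.

*Case $s=0$.* Put $w=m-\tau\le1-\tau$. Since $1/(1-\beta p)\ge1+\beta p$, the bracket is at most
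$$2\beta w-(e^{-\tau}-\beta)-\beta(1-\beta)p .$$
By Claim 1, $e^{-\tau}-\beta\ge(1-\tau)\beta\ge w\beta$. Also $1-\beta\ge1/2$. The bracket is therefore at most $\beta(w-p/2)$. Finally,
$$mp\,\beta(w-p/2)\le m\beta w^2/2\le\beta w^2 .$$

*Case $s=1$.* The bracket is at most $\mu+\beta m-(1-\beta)^2$. Since $0\le p\le1$, it suffices to prove that
$$m\big(\mu+\beta m-(1-\beta)^2\big)\le\beta(m-\tau)^2 .$$
After expanding the square, this becomes $m\big(1-e^{-\tau}-(1-\beta)^2\big)\le\beta\tau^2$. By Claim 2, the left side is at most $m(1-e^{-\tau}-\tau e^{-\tau})=m\beta\tau^2$. ∎

*Proof of Claim 1.* Since $(n+2)!\ge2^{n+1}$,
$$e^\tau\beta=\sum_{n\ge0}\frac{\tau^n}{(n+2)!}\le\sum_{n\ge0}\frac{\tau^n}{2^{n+1}}=\frac1{2-\tau}.\qquad∎$$

*Proof of Claim 2.* By concavity, $1-e^{-\tau\xi}\ge\xi(1-e^{-\tau})$ for $0\le\xi\le1$. Hence
$$1-\beta=\frac12+\int_0^1\xi(1-e^{-\tau\xi})\,d\xi\ge\frac12+\frac{1-e^{-\tau}}3 .$$
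Squaring gives $(1-\beta)^2\ge\frac14+\frac{1-e^{-\tau}}3=\frac7{12}-\frac{e^{-\tau}}3$. It remains to note that the maximum of $(\tau+\frac13)e^{-\tau}$ is $e^{-2/3}<\frac7{12}$. ∎

*Proof of Lemma 4.1.* Let $|\mathcal F|=n$ be large, and draw $M=\lceil n^{3/2}\rceil$ independent uniform sequences from $\mathcal F^k$.

Fix $S$. The number of entries of a sequence that lie in $S$ has mean $\gamma$. The indicator that no entry lies in $S$ has mean $(1-\gamma/k)^k$. Both variables take values in $[0,k]$. By Hoeffding's inequality, each of the two sample averages falls more than $\epsilon/2$ below its mean with probability at most $\exp(-M\epsilon^2/(2k^2))$. There are $2^n$ sets $S$, so with probability tending to $1$ this happens for none of them.

Call a sequence *bad* if it repeats an entry, or shares two distinct elements with another sequence. A given sequence is bad with probability at most $k^2/n+Mk^4/n^2$, which tends to $0$. By Markov's inequality, with probability tending to $1$ at most a fraction $\epsilon/(2k)$ of the sequences are bad.

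Fix an outcome in which both events occur, and delete the bad sequences. This lowers each average by at most $\epsilon/2$. The remaining sequences, regarded as sets, form $\mathcal H$. ∎
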